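# A Short Proof of a Corrected Global Error Bound for the Generalized Nonlinear Complementarity Problem over a Polyhedral Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Sun and Wang (2013) asserts a global error bound for the generalized nonlinear complementarity problem over a polyhedral cone (GNCP) when $F$ is $\gamma$-strongly $G$-monotone and $G$ is strongly nonexpanding. We show that the statement is false for every $\gamma>0$, so it cannot be proved as printed. Under the same hypotheses, a few lines give a corrected bound with exponent $1/(1+\gamma)$, which is optimal for $\gamma\ge1$. We recover the printed inequality at feasible points, and at points a fixed distance or more from the solution. We recover it everywhere if $\gamma\le1$, the solution is nondegenerate, and $F$ is Lipschitz at the solution.

## 1. Introduction

Given $A\in R^{s\times m}$ and $B\in R^{t\times m}$, consider the polyhedral cone $\mathcal K=\{v\in R^m\mid Av\ge0,\ Bv=0\}$ and its dual
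$$\mathcal K^\circ=\{A^\top\lambda_1+B^\top\lambda_2\mid \lambda_1\in R^s_+,\ \lambda_2\in R^t\}.\tag{1}$$
The GNCP associated with continuous mappings $F,G:R^n\to R^m$ asks for a point $x^*$ with
$$F(x^*)\in\mathcal K,\qquad G(x^*)\in\mathcal K^\circ,\qquad F(x^*)^\top G(x^*)=0.\tag{2}$$
We write $X^*$ for the set of such points and always suppose $X^*\neq\emptyset$.

Solution methods for (2) were studied in [1]. Error bounds were given in [2] for monotone linear data and in [3] for $\gamma$-strongly monotone, Hölder continuous data. Sun and Wang [4] sought to remove Hölder continuity. Their main result, Theorem 13, asserts under Assumption 2 below that, for some $\rho>0$,
$$\operatorname{dist}(x,X^*)\le\rho\,\{r(x)+g(x)+g(x)^{1/2}\}^{2/(1+\gamma)},\qquad\forall x\in R^n.\tag{3}$$
Here $r$ measures infeasibility and $g$ is the positive part of the complementarity gap; see (7).

**This assertion is false.** It fails for $\mathcal K=R^2_+$, $F(x)=(x_1+1;x_2)$, $G(x)=x$, along the curve $x=(-\epsilon^2;\epsilon)$ (Example 9). We therefore do not prove (3) at its stated strength. With unchanged hypotheses and residuals, Section 2 proves
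$$\operatorname{dist}(x,X^*)\le\rho\,\{r(x)+g(x)\}^{1/(1+\gamma)},\qquad\forall x\in R^n.\tag{4}$$
In particular, (3) becomes true when $r$ is replaced by $r^{1/2}$. Section 3 gives additional hypotheses under which (3) holds unchanged, and Section 4 contains the counterexamples.

The method is classical: expand the monotonicity inequality at a solution and estimate the cross terms. Mangasarian and Shiau [5] used such arguments for monotone linear complementarity problems and showed that a square root term is needed. Mangasarian [6] removed that term under nondegeneracy. The expansion itself appears in [4, (35)], and a similar step is used for feasible points of variational inequalities in [7, Lemma 2.4]. Sun, Wang, Zhou, and Li [8] announce a more easily computed bound than that of [4], under weaker conditions. We have seen only their abstract, which reports no error in [4], and we claim no priority for (4) over that paper.

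As for notation, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_1$ is the 1-norm. The vectors $v_+=\max\{v,0\}$ and $v_-=\max\{-v,0\}$ are formed componentwise, $(u;v)$ is a stacked column vector, and $H^+$ is the Moore–Penrose inverse of a matrix $H$.

## 2. Global Error Bound for the GNCP

We begin with the hypotheses and residuals of [4, Theorem 13].

**Definition 1.** Let $c,\gamma,\alpha>0$.

(i) $F$ is *$\gamma$-strongly $G$-monotone* with constant $c$ if
$$\langle F(x)-F(y),G(x)-G(y)\rangle\ge c\|G(x)-G(y)\|^{1+\gamma},\qquad\forall x,y\in R^n.$$

(ii) $G$ is *strongly nonexpanding* with constant $\alpha$ if $\|G(x)-G(y)\|\ge\alpha\|x-y\|$ for all $x,y\in R^n$.

**Assumption 2.** Both properties in Definition 1 hold, and $A^\top$ has full column rank.

Put $A_L^{-1}=(AA^\top)^{-1}A$ and $P=A^\top A_L^{-1}-I$, and let
$$W=(PB^\top)^+P,\qquad U=A_L^{-1}(I-B^\top W),\qquad V=A^\top U+B^\top W-I.\tag{5}$$
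Then $U$ and $V$ are the matrices of [4, (19)]. The definition of $V$ says precisely that
$$u^\top v=(Au)^\top Uv+(Bu)^\top Wv-u^\top Vv,\qquad\forall u,v\in R^m.\tag{6}$$
The residuals are
$$\begin{aligned}r(x)&=\|[AF(x)]_-\|+\|BF(x)\|+\|[UG(x)]_-\|+\|VG(x)\|,\\ g(x)&=[F(x)^\top G(x)]_+.\end{aligned}\tag{7}$$
We call $x$ *feasible* if $r(x)=0$.

**Theorem 3.** *Let Assumption 2 hold and let $x^*\in X^*$. Write $\mu=F(x^*)$ and $\nu=G(x^*)=A^\top\lambda_1+B^\top\lambda_2$ with $\lambda_1\ge0$, and set $\kappa=\max\{\|\lambda_1\|,\|\lambda_2\|,\|A\mu\|,\|\mu\|\}$. Then $X^*=\{x^*\}$ and*
$$c\,\alpha^{1+\gamma}\|x-x^*\|^{1+\gamma}\le g(x)+\kappa\,r(x),\qquad\forall x\in R^n.\tag{8}$$
*In particular, (4) holds.*

*Proof.* Definition 1 and $\mu^\top\nu=0$ give
$$\begin{aligned}c\,\alpha^{1+\gamma}\|x-x^*\|^{1+\gamma}&\le(F(x)-\mu)^\top(G(x)-\nu)\\&=F(x)^\top G(x)-\nu^\top F(x)-\mu^\top G(x).\end{aligned}\tag{9}$$
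The first term is at most $g(x)$. Since $\lambda_1\ge0$,
$$-\nu^\top F(x)=-\lambda_1^\top AF(x)-\lambda_2^\top BF(x)\le\kappa\big(\|[AF(x)]_-\|+\|BF(x)\|\big).$$
Since $A\mu\ge0$ and $B\mu=0$, identity (6) gives
$$-\mu^\top G(x)=-(A\mu)^\top UG(x)+\mu^\top VG(x)\le\kappa\big(\|[UG(x)]_-\|+\|VG(x)\|\big).$$
Adding the three estimates proves (8). If $x\in X^*$, the last line of (9) is nonpositive by (2), so $x=x^*$. □

**Remark 4.** The proof needs no reformulation of (2), no auxiliary optimization problem, and no error bound for polyhedra or quadratic programs. It does not use continuity, and it uses Definition 1 only with $y=x^*$. The rank condition serves only to define $U$ and $W$. The constant in (8) is explicit, although it depends on the solution.

Much of (3) follows at once.

**Corollary 5.** *Under Assumption 2, (3) holds with $r(x)^{1/2}$ in place of $r(x)$. Moreover, the inequality in (3) holds unchanged, with a suitable $\rho$, on each of the following sets:*

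(i) *$\{x\mid r(x)\le\tau g(x)\}$, for any fixed $\tau\ge0$, which contains all feasible points;*

(ii) *$\{x\mid\|x-x^*\|\ge\delta\}$, for any fixed $\delta>0$;*

(iii) *all of $R^n$, if $F(x^*)=G(x^*)=0$.*

*Proof.* Let $D=\|x-x^*\|^{1+\gamma}$. By (8), $D\le C(r+g)\le C(r^{1/2}+g^{1/2})^2$ for a constant $C$, which proves the first assertion.

For the rest, we must bound $D$ by a constant multiple of $(r+g+g^{1/2})^2$. In case (i), $D\le C(1+\tau)g$. In case (ii), $\delta^{1+\gamma}D\le D^2\le C^2(r+g)^2$. In case (iii), we may take $\kappa=0$ in (8). □

## 3. Global Error Bound for the Nondegenerate GNCP

By Corollary 5, (3) can fail only along infeasible points tending to $x^*$. We now give conditions that control these points.

**Definition 6.** A solution $x^*$ is *nondegenerate* if $UG(x^*)\ge0$ and $AF(x^*)+UG(x^*)>0$.

**Remark 7.** Every solution satisfies $VG(x^*)=0$. Indeed, with $H=PB^\top$, (5) gives $V=(I-HH^+)P$. Since $PA^\top=0$, we have $P\nu=H\lambda_2$, and hence $V\nu=0$.

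Thus $\nu=A^\top U\nu+B^\top W\nu$. If $(A^\top,B^\top)$ has full column rank, then $U\nu=\lambda_1\ge0$, so the first condition in Definition 6 is automatic. It is not automatic under Assumption 2 alone, contrary to [4, Lemma 7]. For $A=B=1$, $F(x)=x$, and $G(x)=x-1$, one has $x^*=0$ and $UG(x^*)=-1$.

**Theorem 8.** *Let Assumption 2 hold and let $x^*$ be nondegenerate. Suppose that $\|F(x)-F(x^*)\|\le L\|x-x^*\|$ for some $L$ and all $x$ near $x^*$. Then, for some $\rho>0$,*
$$\|x-x^*\|\le\rho\,\{r(x)+g(x)\}^{1/\gamma},\qquad\forall x\in R^n.\tag{10}$$
*If also $\gamma\le1$, then (3) holds, even without the term $g(x)^{1/2}$.*

*Proof.* By (6) and Remark 7, $(A\mu)^\top U\nu=0$. So for each $i$, one of the functions $(AF(x))_i$ and $(UG(x))_i$ is positive at $x^*$, and the other vanishes there. Call the former $w_i(x)$ and the latter $z_i(x)$.

Choose a closed ball of radius $\delta>0$ about $x^*$ on which the Lipschitz estimate holds and every $w_i\ge\theta>0$. On this ball $F$, $G$, and $w$ are bounded. Below, $C_1,C_2,\dots$ are independent of $x$.

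For $x$ in the ball, (6) applied to $F(x)$ and $G(x)$ gives $w^\top z\le g+C_1r$. Since $\|z_-\|\le r$,
$$\theta\|z\|_1\le\sum_i w_i|z_i|=w^\top z+2w^\top z_-\le C_2(r+g).$$
Now apply (6) to $u=F(x)-\mu$ and $v=G(x)-\nu$:
$$\begin{aligned}c\|v\|^{1+\gamma}\le u^\top v&=(w(x)-w(x^*))^\top z(x)+(BF(x))^\top Wv-u^\top VG(x)\\&\le C_3(\|u\|+\|v\|)(r+g).\end{aligned}$$
Because $\|u\|\le(L/\alpha)\|v\|$ and $\|v\|\ge\alpha\|x-x^*\|$, we obtain $\|x-x^*\|^\gamma\le C_4(r+g)$ on the ball. Outside it, (8) gives $\delta\|x-x^*\|^\gamma\le C_5(r+g)$. This proves (10).

If $\gamma\le1$, then $1/(1+\gamma)\le2/(1+\gamma)\le1/\gamma$. The last assertion follows from (10) where $r+g\le1$, and from (4) elsewhere. □

## 4. Comparison with the Existing Error Bound

The first example suffices to refute (3). The other two show that no restriction on $\gamma$ alone can save it, and that our exponents are optimal for $\gamma\ge1$.

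In Examples 9 and 11 we take $\mathcal K=R^2_+$, $A=I$, and $B=0$. Then $U=I$, $V=0$, and $r(x)=\|F(x)_-\|+\|G(x)_-\|$.

**Example 9.** On $R^2$, let
$$F(x)=(x_1+1;\,x_2),\qquad G(x)=x.$$
Assumption 2 holds with $c=\alpha=\gamma=1$, and $X^*=\{0\}$. At $x=(-\epsilon^2;\epsilon)$ with $0<\epsilon<1$,
$$F(x)=(1-\epsilon^2;\epsilon)\ge0,\qquad r(x)=\epsilon^2,\qquad g(x)=\epsilon^4,\qquad\|x\|\ge\epsilon.$$
Thus (3) would give $\epsilon\le\rho(2\epsilon^2+\epsilon^4)$, which is false for small $\epsilon$. By contrast, $\kappa=1$ and (8) holds with equality along this curve.

**Remark 10.** These mappings are affine, and $F(\hat x)^\top G(\hat x)<0$ at $\hat x=(-1/2;0)$. The example therefore also refutes Theorems 20, 24, and 28 of [4].

It also locates a faulty step. Lemma 11 of [4], as stated there, bounds the distance to the solution set of a convex quadratic program with no square root on the infeasibility term. The same curve refutes that statement for the minimization of $x_1+\|x\|^2$ over $R^2_+$. Separately, the function $(u,v)\mapsto u^\top v$ is not convex on $R^{2m}$, contrary to [4, Lemma 8], as one sees by setting $v=-u$.

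**Example 11.** Let $\gamma\ge1$, $1\le p<1+\gamma$, and $q=1+\gamma-p$. For real $x$, write $x^{[\sigma]}=\operatorname{sign}(x)|x|^\sigma$. Define $F,G:R\to R^2$ by
$$F(x)=(1-x^{[q]}-x^{[p\gamma]};\ 0),\qquad G(x)=(-x^{[p]};\ 1+x).$$
Clearly $G$ is strongly nonexpanding with $\alpha=1$.

For $x>y$, put $\Delta_\sigma=x^{[\sigma]}-y^{[\sigma]}=\sigma\int_y^x|\xi|^{\sigma-1}d\xi$. Then
$$\Delta_\sigma\ge2^{1-\sigma}(x-y)^\sigma\qquad(\sigma\ge1).\tag{11}$$
This follows from superadditivity of $\xi^\sigma$ on $R_+$ when $x,y$ have the same sign, and from convexity otherwise.

Take $\sigma=(p+q)/2=(1+\gamma)/2$. The Cauchy–Schwarz inequality and (11) give
$$\Delta_p\Delta_q\ge\frac{pq}{\sigma^2}\Delta_\sigma^2\ge\frac{pq}{\sigma^2}\,2^{1-\gamma}(x-y)^{1+\gamma}.$$
Applying (11) with exponent $\gamma$ to $x^{[p]}$ and $y^{[p]}$ gives $\Delta_p\Delta_{p\gamma}\ge2^{1-\gamma}\Delta_p^{1+\gamma}$. Assumption 2 now follows, since
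$$\langle F(x)-F(y),G(x)-G(y)\rangle=\Delta_p\Delta_q+\Delta_p\Delta_{p\gamma}$$
and $\|G(x)-G(y)\|\le\sqrt2\max\{\Delta_p,\,x-y\}$.

The solution $x^*=0$ is nondegenerate, because $F(0)=(1;0)$ and $G(0)=(0;1)$. For small $\epsilon>0$,
$$r(\epsilon)=\epsilon^p,\qquad g(\epsilon)=0,\qquad\operatorname{dist}(\epsilon,X^*)=r(\epsilon)^{1/p}.$$
This has three consequences.

(i) Any $p>(1+\gamma)/2$ violates (3). It also violates [4, Theorem 18], which assumes nondegeneracy. For $\gamma=1$, this shows that the Lipschitz hypothesis in Theorem 8 cannot be dropped.

(ii) Since $p$ can be arbitrarily close to $1+\gamma$, the exponent in (4) cannot be increased for any $\gamma\ge1$.

(iii) For $p=\gamma$, the mapping $F$ is continuously differentiable. Hence the exponent in (10) cannot be increased for any $\gamma\ge1$, and the last assertion of Theorem 8 does not extend to any $\gamma>1$.

**Example 12.** Let $0<\gamma<1$. We use Weierstrass-type series, distributing the scales cyclically among the coordinates as in Assouad's embedding construction [9].

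Fix $a$ with $(1+\gamma)/2<a<1$, and put $b=\gamma a$ and $\eta=\min\{b,1-a\}$. Identify $\mathbb C^N$, with standard basis $e_0,\dots,e_{N-1}$, with the Euclidean space $R^{2N}$. For $\sigma\in\{a,b\}$, define the continuous curve
$$H_\sigma(x)=\sum_{k\ge0}2^{-k\sigma}\big(\exp(\mathrm i2^kx)-1\big)\,e_{k\bmod N}.$$

For $h=|x-y|>0$, let $j$ be the integer with $1\le2^jh<2$, and put $d_k=\exp(\mathrm i2^kx)-\exp(\mathrm i2^ky)$. Since $|d_k|\le\min\{2,2^kh\}$,
$$2^{-k\sigma}|d_k|\le2h^\sigma2^{-\eta|k-j|}.\tag{12}$$
Summing gives $\|H_\sigma(x)-H_\sigma(y)\|\le Ch^\sigma$ for a constant $C$.

Expand $Q=\langle H_a(x)-H_a(y),H_b(x)-H_b(y)\rangle$ as a double series in $k,l$. Its nonzero off-diagonal terms have $|k-l|\ge N$. By (12), their absolute values sum to at most
$$4h^{a+b}\sum_{k,l\in\mathbb Z,\ |k-l|\ge N}2^{-\eta(|k|+|l|)}\le\frac{h^{a+b}}{10},$$
once $N$ is fixed large enough in terms of $\eta$. The diagonal terms are nonnegative. If $h\le1$, then $j\ge0$, and the term $k=l=j$ is at least $4(h/2)^{a+b}\sin^2(1/2)\ge h^{a+b}/5$. Hence $Q\ge h^{a+b}/10$ for $h\le1$, and $Q\ge-h^2/10$ for $h\ge1$.

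Now define $F,G:R\to R^{2N+1}$ by
$$F(x)=(e_0+H_b(x);\ x),\qquad G(x)=(H_a(x);\ x).$$
Then
$$\langle F(x)-F(y),G(x)-G(y)\rangle=Q+h^2\ge\tfrac1{10}\max\{h^{a(1+\gamma)},h^{1+\gamma}\},$$
while $h\le\|G(x)-G(y)\|\le(C+1)\max\{h^a,h\}$. So both properties in Definition 1 hold.

Take $A=(0,\dots,0,1)$ and $B=0$. Then $\mathcal K=R^{2N}\times R_+$, $U=A$, $V=A^\top A-I$, and $X^*=\{0\}$. At $\epsilon=2^{-k}$, with $k$ a large multiple of $N$, we have $r(\epsilon)=\|H_a(\epsilon)\|\le C\epsilon^a$. Every term of the series for $\langle e_0,H_a(\epsilon)\rangle$ is nonpositive. Keeping only the $k$th gives
$$F(\epsilon)^\top G(\epsilon)\le-(1-\cos1)\epsilon^a+C^2\epsilon^{a+b}+\epsilon^2<0.$$
Thus $g(\epsilon)=0$. The right side of (3) is $O(\epsilon^{2a/(1+\gamma)})=o(\epsilon)$, whereas the left side is $\epsilon$.

## 5. Conclusion

The bound in [4, Theorem 13] is false for every $\gamma>0$. Under its hypotheses, one expansion of the monotonicity inequality proves the corrected bound (4), whose exponent is optimal for $\gamma\ge1$. The printed inequality remains valid in the cases listed in Corollary 5 and Theorem 8. We have not determined the best exponent in (4) for $0<\gamma<1$.
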